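# On Testing Many Restrictions With The Two-Way Cluster-Robust Wald Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang and Sasaki (2023) support two-way cluster-robust (TWCR) inference on one mean by showing that many interactive factors restore gaussianity. This paper determines how far their argument extends to a joint test of $q$ means. Suppose that no interactive factor carries more than a share $1/J$ of the variance of any linear combination of the sample means, where $J\to\infty$. Consider models with gaussian factors and errors, and let $q=o(n^{2/3})$, where $n$ is the smaller number of clusters. The TWCR Wald test is then uniformly valid if and only if $q=o(J^{2/3})$. If the additive effects are uncorrelated with the interactive factors, the condition becomes $q=o(J^{4/5})$. Over the larger of these two classes, joint gaussianity holds if and only if $q=o(J^{1/2})$, and the variance matrix is consistently estimable if and only if $q=o(J)$. The two Wald thresholds carry over to general two-way clustered arrays with bounded standardized fourth moments when $q^6=o(n)$.

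## 1 Introduction

The TWCR variance estimator of Cameron, Gelbach and Miller (2011) and Thompson (2011) is used for more than standard errors. Balance tests and tests of pre-trends invert the whole matrix in order to test many restrictions at once.

Menzel (2021) shows that a two-way clustered mean can have a non-gaussian limit. Chiang and Sasaki (2023) show that the problem disappears when the interaction between the two dimensions is spread over many factors. Their theorem concerns one mean, and the number $J$ of factors may diverge arbitrarily slowly. For joint tests, one needs to know how many restrictions $J$ factors can support.

We answer this question for models with gaussian factors and errors, the class from which Chiang and Sasaki take their example and their simulations. Provided $q=o(n^{2/3})$, which one-way clustering already requires, the Wald test supports $q=o(J^{2/3})$ restrictions and no more. When the additive effects are uncorrelated with the interactive factors, it supports $q=o(J^{4/5})$ restrictions and no more. The second exponent comes from an exact cancellation between two biases of the statistic.

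The lower bounds rest on two designs. In both, every single linear combination is asymptotically gaussian, the TWCR matrix is consistent in operator norm, and the test using the true variance is valid. The feasible test nevertheless has a limiting size that can be made arbitrarily close to one.

**Relation to the Literature:** The closest work is Chiang and Sasaki (2023), whose condition descends from Hall (1984). Yap (2023) dispenses with exchangeability. Jing and Mikusheva (2026) allow many controls and prove a central limit theorem under an effective-rank condition. Davezies, D'Haultfœuille and Guyonvarch (2025), Hounyo and Lin (2026), and Hounyo, Lin, Song and Wang (2026) develop procedures that tolerate non-gaussian limits, and the first of these also points to difficulties with multiple hypotheses. To our knowledge, the parameter of interest has fixed dimension in all of these papers. Chiang, Kato and Sasaki (2023) let the dimension grow, but they study rectangles under non-degeneracy.

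Over-rejection by robust Wald tests of many restrictions is well documented for independent and one-way clustered data (Pustejovsky and Tipton, 2018; Anatolyev and Sølvsten, 2023; MacKinnon, Nielsen and Webb, 2023). The necessity of $q=o(n^{2/3})$ is a classical consequence of Hotelling (1931). The thresholds in $J$ appear to be new.

Our normal approximations use standard gaussian integration by parts (Nourdin and Peccati, 2012). The Wasserstein analogue of Lemma 2 follows from Nourdin, Peccati and Réveillac (2010). The impossibility statement in Theorem 2 borrows Menzel's device of locally shifting the mean of a factor.

## 2 How Many Restrictions Can We Test?

Before the formal statements, consider $q$ outcomes driven by the same latent factors:
$$D_{itk}=\theta_k+(\text{row effect})_{ik}+(\text{column effect})_{tk}+\alpha_i'\Lambda_k\gamma_t+\varepsilon_{itk}.$$
Let all latent variables be gaussian with mean zero. Suppose that, in every linear combination of the sample means, no product of factors accounts for more than $1/J$ of the variance. Call the model *orthogonal* if the row and column effects are uncorrelated with the factors in the interaction.

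| Property | Class of models | Holds uniformly if and only if |
|---|---|---|
| Joint gaussianity over convex sets | All | $q=o(J^{1/2})$ |
| Validity of the TWCR Wald test | All | $q=o(J^{2/3})$ |
| Validity of the TWCR Wald test | Orthogonal | $q=o(J^{4/5})$ |
| Consistent estimation of the variance matrix | All | $q=o(J)$ |

*Table 1: Thresholds for gaussian factor models with $J\to\infty$ and $q=o(n^{2/3})$.*

The Wald exponents can be explained informally. Having only $J$ factors leaves a relative error of order $\sqrt{q/J}$ in the TWCR matrix, however large the sample is. Inverting the matrix turns this error into a bias of order $q^2/J$. The bias matters once it reaches $\sqrt q$, the scale of a $\chi^2_q$ variable, which gives $J^{2/3}$. In an orthogonal model, the TWCR matrix tends to be too large in the directions where the sample mean is far from $\theta$. This correlation cancels the leading bias. The next term has order $q^3/J^2$, which gives $J^{4/5}$.

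## 3 The Main Result

Let $D_{it}=f_{NT}(\alpha_i,\gamma_t,\varepsilon_{it})\in\mathbb R^q$ for $i\le N$ and $t\le T$, where the three families of latent variables are i.i.d. and mutually independent. Let $\theta=E[D_{it}]$, let $\hat\theta$ be the sample mean, and suppose that $\Sigma=Var(\hat\theta)$ is finite and nonsingular. All limits are taken along sequences with
$$n:=N\wedge T\to\infty,\qquad J\to\infty,\qquad q=o(n).\tag{3.1}$$
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $x^{\otimes2}=xx'$.

The TWCR estimator is $\hat V=\hat V_1+\hat V_2-\hat V_{12}$, where
$$\hat V_1=\frac1{N^2}\sum_i(\bar D_{i\cdot}-\hat\theta)^{\otimes2},\quad \hat V_2=\frac1{T^2}\sum_t(\bar D_{\cdot t}-\hat\theta)^{\otimes2},\quad \hat V_{12}=\frac1{(NT)^2}\sum_{i,t}(D_{it}-\hat\theta)^{\otimes2}.$$
The Wald statistic under the null is $\mathcal W=(\hat\theta-\theta)'\hat V^{-1}(\hat\theta-\theta)$. Its definition when $\hat V$ is not positive definite does not affect our results. Fix $p\in(0,1)$, and let $c_q$ be the $1-p$ quantile of $\chi^2_q$. The test is *valid* on a class if $P(\mathcal W>c_q)\to p$ uniformly over that class.

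The Hoeffding decomposition and an orthonormal expansion give
$$[\Sigma^{-1/2}(D_{it}-\theta)]_k=\sqrt N\,a_k'\phi_i+\sqrt T\,b_k'\psi_t+\sqrt{NT}\,(\phi_i'A_k\psi_t+r_{itk}).\tag{3.2}$$
Here $\phi_i=\phi(\alpha_i)$ and $\psi_t=\psi(\gamma_t)$ are finite or infinite sequences of orthonormal mean-zero variables, and $E[r_{it}|\alpha_i,\gamma_t]=0$. The coefficients are square-summable and may depend on $(N,T)$, so the powers of $N$ and $T$ are only a normalization. For $u\in\mathbb R^q$, write $A(u)=\sum_ku_kA_k$, and likewise for other indexed families.

**Assumption 1** (Many Factors). $\|A(u)\|^2\le|u|^2/J$ for all $u\in\mathbb R^q$.

**Assumption 2** (Orthogonality). $A_k'a_l=0$ and $A_kb_l=0$ for all $k,l$.

The singular values of $A(u)$ are the factor weights $\lambda_j$ of the combination $u$. For $q=1$, the condition $\sum_j\lambda_j^4/(\sum_j\lambda_j^2)^2\to0$ of Chiang and Sasaki implies Assumption 1 for some $J\to\infty$. In their simulation design, Assumption 2 holds exactly when the factors are centered.

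We call (3.2) a *gaussian factor model* if $\phi_i$ and $\psi_t$ are finite-dimensional standard normal vectors, and the $r_{it}$ are i.i.d. normal and independent of them. Let $\mathcal G$ be the class of such models satisfying Assumption 1, and let $\mathcal G^\perp$ be the subclass satisfying Assumption 2.

**Theorem 1** (Thresholds for the Wald Test). *Under (3.1):*

*(i) The test is valid on $\mathcal G$ if and only if $q=o(J^{2/3})$ and $q=o(n^{2/3})$.*

*(ii) The test is valid on $\mathcal G^\perp$ if and only if $q=o(J^{4/5})$ and $q=o(n^{2/3})$.*

*When the conditions fail, $\limsup\sup_PP(\mathcal W>c_q)>p$ over the corresponding class.*

In the gaussian one-way model, an $F$ critical value removes the restriction on $q$ relative to $n^{2/3}$. No such adjustment removes the restrictions in $J$.

**Corollary 1.** *Suppose that (3.1) holds and $q=o(n^{2/3})$. If $q\ne o(J^{4/5})$, no deterministic sequence of critical values makes the rejection probability converge to $p$ uniformly on $\mathcal G^\perp$. If $q/J^{4/5}\to\infty$, then $\sup_{\mathcal G^\perp}P(\mathcal W>c_q)\to1$. The same statements hold for $\mathcal G$ with $J^{2/3}$.*

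The usual justification of a Wald test combines a central limit theorem with a consistent variance estimator. These two ingredients have thresholds of their own. Let $S=\Sigma^{-1/2}(\hat\theta-\theta)$. Call an estimator $\tilde\Sigma$ *consistent* if $\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I\|\to_p0$.

**Theorem 2** (Gaussianity and Consistency). *Under (3.1):*

*(i) On $\mathcal G$, the total variation distance between $S$ and $N(0,I_q)$ is at most $Cq/\sqrt J$ for an absolute constant $C$. If $q\ne o(J^{1/2})$, even the distance over convex sets fails to vanish uniformly on $\mathcal G$.*

*(ii) If $q=o(J)$, then $\hat V$ is consistent uniformly on $\mathcal G$. Otherwise no estimator is.*

The Wald thresholds do not depend on the normality of the factors.

**Theorem 3** (General Arrays). *Suppose that (3.1) and Assumption 1 hold, and that $q^6=o(n)$. Suppose also that $a_k'\phi_1$, $b_k'\psi_1$, $\phi_1'A_k\psi_1$ and $r_{11k}$ have fourth moments at most a fixed $\bar K$ for every $k$. The test is valid on this class if $q=o(J^{2/3})$. It is valid on the subclass satisfying Assumption 2 if $q=o(J^{4/5})$. For $\bar K\ge9$, these conditions on $J$ are also necessary.*

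## 4 The Extremal Designs

All latent vectors in this section are independent and standard normal. By Lemma 6, for every large $m$ there are $m\times m$ matrices $O_1,\dots,O_m$ with
$$\operatorname{tr}(O_k'O_l)=m\,1\{k=l\},\qquad\|O(u)\|\le C_0|u|,\tag{4.1}$$
where $C_0$ is an absolute constant.

**Example 1** (Factors and Their Products). Let $m=\lfloor q/3\rfloor$, $\beta\in(0,1/2)$, and $\alpha_i,z_i,\gamma_t\in\mathbb R^m$. Let $D_{it}$ stack the three blocks
$$\sqrt N\alpha_i,\qquad\sqrt T\gamma_t,\qquad\Big(\sqrt{N(1-\beta)}\,z_{ik}+\sqrt{NT\beta/m}\;\alpha_i'O_k\gamma_t\Big)_{k\le m}.$$
Fill the remaining $q-3m$ coordinates with $\sqrt N$ times further independent row effects. Then $\Sigma=I$, and Assumption 1 holds whenever $J\le m/(C_0^2\beta)$. ∎

**Example 2** (Pure Interactions). Let $\alpha_i,\gamma_t\in\mathbb R^d$, let $M_1,\dots,M_q$ be fixed $d\times d$ matrices, and set
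$$D_{itk}=\sqrt{NT}\,d^{-1}\alpha_i'M_k\gamma_t.$$
Assumption 2 holds because there are no additive effects. Every linear combination has the form of the interactive model in Example 1 of Chiang and Sasaki. ∎

A statistic is *asymptotically $\chi^2_q$* if its Kolmogorov distance from $\chi^2_q$ tends to zero.

**Proposition 1.** *Fix $\mu>0$, and let $q\to\infty$ with $q=o(n^{2/3})$. For an absolute constant $c_0>0$ and all large $q$:*

*(i) Example 1 with $\beta=\mu\sqrt{2q}/(2m)$ belongs to $\mathcal G$ whenever $\mu\le c_0q^{3/2}/J$.*

*(ii) For suitable $M_1,\dots,M_q$, Example 2 with $d=\lceil(\sqrt2q^{5/2}/\mu)^{1/2}\rceil$ belongs to $\mathcal G^\perp$ whenever $\mu\le c_0q^{5/2}/J^2$.*

*In both designs, $\hat V$ is consistent and $|S|^2$ is asymptotically $\chi^2_q$, but*
$$(\mathcal W-q)/\sqrt{2q}\to_dN(\mu,1).$$
*In design (i), replacing $\hat V$ by $\hat V_1+\hat V_2$ gives the limit $N(\mu/2,1)$.*

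Thus even the larger estimator $\hat V_1+\hat V_2$ over-rejects in Example 1.

## 5 Discussions

The many-factor argument is more demanding for joint tests than for standard errors. For one mean, any diverging $J$ suffices. For $q$ means, uniform validity in the gaussian factor model requires $J\gg q^{3/2}$, or $J\gg q^{5/4}$ under orthogonality. Adding clusters with $J$ held fixed does not relax these requirements. Truncating negative eigenvalues does not help either, because $\hat V$ is positive definite with probability tending to one in both designs.

Some questions remain open. We do not determine the threshold for joint gaussianity on $\mathcal G^\perp$, and we do not claim that $q^6=o(n)$ in Theorem 3 is sharp. The sufficiency results concern means, so an extension to regression would also have to control a linearization error.

## Appendix

## A Auxiliary Results

Uniform statements are proved along arbitrary sequences of models. Since $\mathcal W$ is invariant to nonsingular affine transformations, we take $\theta=0$ and $\Sigma=I$ unless stated otherwise. The distribution functions of $\chi^2_q/\sqrt q$ are uniformly equicontinuous. Hence an asymptotically $\chi^2_q$ statistic remains so after adding $o_p(\sqrt q)$.

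We use three standard facts (Vershynin, 2018; Nourdin and Peccati, 2012). Let $Z$ be a standard normal vector.

- **(F1)** For a vector $v$ and a symmetric matrix $M$, with probability at least $1-Ce^{-x}$,
$$|v'Z+Z'MZ-\operatorname{tr}M|\le C\{(|v|+\|M\|_F)\sqrt x+\|M\|x\}.$$
- **(F2)** The unit sphere of $\mathbb R^q$ has a $1/4$-net with at most $9^q$ points. The norm of a quadratic, bilinear or trilinear form is at most four times its largest absolute value on such nets.
- **(F3)** $Var(F(Z))\le E|\nabla F(Z)|^2$. For polynomials of bounded degree, $\|F(Z)\|_{L^r}\le C_r\|F(Z)\|_{L^2}$.

For any array, put $X=N^{-1/2}\sum_i\phi_i$, $Y=T^{-1/2}\sum_t\psi_t$ and $\xi=(NT)^{-1/2}\sum_{i,t}r_{it}$. Then
$$S_k=a_k'X+b_k'Y+X'A_kY+\xi_k.$$
Let $\Omega=E[r_{11}^{\otimes2}]$ and $B_{kl}=\operatorname{tr}(A_k'A_l)$, so that $B+\Omega\preceq I$. Let $G_1$ and $G_2$ have columns $a_k+A_kY$ and $b_k+A_k'X$. Define
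$$V=G_1'G_1+G_2'G_2+\Omega-B,\qquad\Delta=V-I,\qquad\mathcal W^*=S'V^{-1}S.$$
Note that $E\Delta=0$.

In a gaussian factor model, write $\xi=\Omega^{1/2}\zeta$ and $Z=(X,Y,\zeta)$. Then $S_k=\ell_k'Z+\frac12Z'H_kZ$, where the only nonzero blocks of $H_k$ are the off-diagonal blocks $A_k$ and $A_k'$. For unit vectors $u$,
$$|\ell(u)|\le1,\qquad\|H(u)\|\le J^{-1/2},\qquad\|H(u)\|_F^2\le2.\tag{A.1}$$
Let $G$ have columns $\nabla S_k=\ell_k+H_kZ$, so that $V=G'G-B$. Let $\tilde G$ have columns $\ell_k+\frac12H_kZ$, and put $\Gamma=G'\tilde G$. Then $E\Gamma=I$.

**Lemma 1.** *On $\mathcal G$ with $q\le J$, the following have $L^r$ norms at most $C_r$ for every $r\ge1$:*

- *each entry of $\sqrt J\Delta$ and of $\sqrt J(\Gamma-I)$;*
- *$\sqrt{J/q}\,\|\Delta\|$ and $\sqrt{J/q}\,\|\Gamma-I\|$;*
- *$\|G\|$, $\|\tilde G\|$ and $|S|/\sqrt q$.*

*Proof.* For unit $u_1,u_2$, the variables $u_1'\Delta u_2$ and $u_1'(\Gamma-I)u_2$ have the form in (F1). By (A.1), their coefficients satisfy $|v|+\|M\|_F\le CJ^{-1/2}$ and $\|M\|\le1/J$. This gives the first claim, and a union bound with (F2) gives the second. The third follows from $G'G=I+\Delta+B$, from $\|\tilde G\|\le(\|G\|+1)/2$, and from (F3) applied to each $S_k$. ∎

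For a matrix-valued function $M(Z)$ with columns $M_1,\dots,M_q$, define $\delta(M)_k=Z'M_k-\operatorname{div}M_k$. Gaussian integration by parts gives
$$E[F\,\delta(M)_k]=E[(\nabla F)'M_k],\qquad E|\delta(M)|^2\le E\|M\|_F^2+\sum_jE\|\partial_jM\|_F^2.\tag{A.2}$$
Since $\operatorname{tr}H_k=0$, we have $\delta(\tilde G)=S$.

**Lemma 2.** *On $\mathcal G$, the total variation distance between $S$ and $N(0,I_q)$ is at most $Cq/\sqrt J$.*

*Proof.* We may assume $q^2\le J$. Fix a smooth $\chi_0$ on $[0,\infty)$ with $1_{[0,1/8]}\le\chi_0\le1_{[0,1/4]}$. Put $\chi=\chi_0(\|\Gamma-I\|_F^2)$ and $K=\chi\cdot(\Gamma^{-1}-I)$. Both are $C$-Lipschitz functions of $\Gamma$ in the Frobenius norm. The matrix $M=\chi\tilde G+\tilde GK$ satisfies
$$G'M=\chi I,\qquad\delta(M)-\chi S=\delta(\tilde GK)-\tilde G'\nabla\chi.$$

The entries of $\Gamma$ have degree at most two, so $E|\nabla\Gamma_{kl}|^2\le2Var(\Gamma_{kl})$. By Lemma 1 and (F3), both $\|\Gamma-I\|_F^2$ and $\sum_j\|\partial_j\Gamma\|_F^2$ have $L^2$ norm at most $Cq^2/J$. Moreover,
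$$\sum_j\|(\partial_j\tilde G)K\|_F^2=\tfrac14\sum_k\|H(K_k)\|_F^2\le\|K\|_F^2.$$
Thus (A.2) and the Cauchy–Schwarz inequality give $E|\delta(M)-\chi S|^2\le Cq^2/J$.

Let $h:\mathbb R^q\to[0,1]$ be smooth with compact support, and let $\bar h$ be its standard normal mean. With $\mathsf P_t$ the Ornstein–Uhlenbeck semigroup, put $v=-\int_0^\infty\nabla\mathsf P_th\,dt$. Then $\operatorname{div}v(s)-s'v(s)=h(s)-\bar h$, and $|v|\le\int_0^\infty e^{-t}(1-e^{-2t})^{-1/2}dt=\pi/2$. By (A.2) and $G'M=\chi I$,
$$E[\chi\{h(S)-\bar h\}]=E[v(S)'\{\delta(M)-\chi S\}].$$
The right side is at most $Cq/\sqrt J$ in absolute value. Finally, $E[1-\chi]\le Cq^2/J$ by Markov's inequality. ∎

**Lemma 3.** *On $\mathcal G$ with $q=o(J)$, $|S|^2$ is asymptotically $\chi^2_q$.*

*Proof.* By passing to subsequences, we may assume that $q$ is bounded or diverges. Lemma 2 covers the first case. In the second, let $F=(|S|^2-q)/\sqrt{2q}$. For bounded $g$ with bounded derivative $\dot g$, (A.2) gives
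$$E[Fg(F)]=E\Big[\frac{\operatorname{tr}(\Gamma-I)}{\sqrt{2q}}g(F)\Big]+E\Big[\frac{S'\Gamma S}q\,\dot g(F)\Big].$$
By (F3), $Var(|S|^2)\le4E|GS|^2\le Cq$. Lemma 1 then yields $E|\operatorname{tr}(\Gamma-I)|/\sqrt q\to0$ and $E|S'\Gamma S/q-1|\to0$. Stein's lemma gives $F\to_dN(0,1)$. ∎

The next lemma contains the cancellation behind the exponent $4/5$.

**Lemma 4.** *Let $q=o(J)$. Then $\mathcal W^*-|S|^2$ is $O_p(q/\sqrt J+q^2/J)$ on $\mathcal G$, and $O_p(q/\sqrt J+q^3/J^2)$ on $\mathcal G^\perp$.*

*Proof.* Put $P_j=S'\Delta^jS$ for $j=1,2,3$.

**Fluctuations.** In a unit direction $h$, we have $|\partial_hS|\le\|G\|$ and $\|\partial_hG\|=\sup_{|u|=1}|H(u)h|\le J^{-1/2}$. Hence
$$|\nabla P_j|\le2\|G\|\|\Delta\|^j|S|+2jJ^{-1/2}\|G\|\|\Delta\|^{j-1}|S|^2.$$
Lemma 1 and (F3) give $P_j=EP_j+O_p(q/\sqrt J)$.

**The mean on $\mathcal G$.** Since $V^{-1}=I-\Delta+\Delta^2V^{-1}$, we have $\mathcal W^*=|S|^2-P_1+O_p(q^2/J)$. For variables $F_j=v_j'Z+Z'M_jZ-\operatorname{tr}M_j$ with symmetric $M_j$,
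$$E[F_1F_2F_3]=8\operatorname{tr}(M_1M_2M_3)+2(v_2'M_1v_3+v_1'M_2v_3+v_1'M_3v_2).$$
Take $(F_1,F_2,F_3)=(S_k,S_l,\Delta_{kl})$. Then $|v_3|\le2J^{-1/2}$ and $\|M_3\|\le1/J$, so (A.1) bounds every term by $C/J$. Thus $|EP_1|\le Cq^2/J$.

**The mean on $\mathcal G^\perp$.** Expanding two steps further gives
$$\mathcal W^*=|S|^2-P_1+P_2-P_3+O_p(q^3/J^2).$$
Under Assumption 2, $\Delta=\Delta^X+\Delta^Y$, where
$$\Delta^X_{kl}=X'A_kA_l'X-B_{kl},\qquad\Delta^Y_{kl}=Y'A_k'A_lY-B_{kl}.$$
The linear part of $S$ is $N(0,I-B)$. It is independent of $(A_k'X,A_kY)_{k\le q}$, which determines $\Delta$ and every $X'A_kY$. Integrating out the linear part therefore replaces $SS'$ by $I+\Delta+U$, where
$$U_{kl}=\operatorname{tr}\{A_k'(XX'-I)A_l(YY'-I)\}.$$
Since $(-\Delta+\Delta^2-\Delta^3)(I+\Delta)=-\Delta-\Delta^4$,
$$E[-P_1+P_2-P_3]=-E\operatorname{tr}\Delta^4+E\operatorname{tr}\{(-\Delta+\Delta^2-\Delta^3)U\}.$$
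The first term is $O(q^3/J^2)$ by Lemma 1.

For the second term, let $F(X)$ and $\tilde F(Y)$ be polynomials. The identity $E[(XX'-I)F]=E\nabla^2F$ and the bound $\|A_k\|_F\le1$ give
$$|E[U_{kl}F\tilde F]|=|\operatorname{tr}\{A_k'(E\nabla^2F)A_l(E\nabla^2\tilde F)\}|\le\|E\nabla^2F\|\,\|E\nabla^2\tilde F\|.$$
This vanishes if either polynomial is constant. An entry of $\Delta^X$ or $\Delta^Y$ has a constant Hessian of norm at most $2/J$. A product of two entries of $\Delta^X$ with Hessians $K_1,K_2$ has expected Hessian $K_1K_2+K_2K_1$, of norm at most $8/J^2$. The same holds for $\Delta^Y$. Expanding the traces entrywise gives
$$E\operatorname{tr}(\Delta U)=0,\qquad|E\operatorname{tr}(\Delta^2U)|\le8q^3/J^2,\qquad|E\operatorname{tr}(\Delta^3U)|\le96q^4/J^3.$$
This proves the second bound. ∎

We now relate $V$ to $\hat V$. For any array, let $e_{itk}=\phi_i'A_k\psi_t+r_{itk}$ and $R_i=G_1'\phi_i+T^{-1/2}\sum_tr_{it}$. The two-way analysis of variance gives
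$$\hat V=(1-T^{-1})\hat V_1+(1-N^{-1})\hat V_2-\hat V_0,\tag{A.3}$$
$$\hat V_1=\frac1N\sum_i(R_i-\bar R)^{\otimes2},\qquad\hat V_0=\frac1{NT}\sum_{i,t}(e_{it}-\bar e_{i\cdot}-\bar e_{\cdot t}+\bar e)^{\otimes2}.$$
The expression for $\hat V_2$ is symmetric.

**Lemma 5.** *On $\mathcal G$ with $q=o(J\wedge n)$, we have $\|\hat V-V\|=O_p(\sqrt{q/n})$ and $\mathcal W-\mathcal W^*=O_p(q/\sqrt n+q^2/n)$.*

*Proof.* Transform the row and column indices by orthogonal matrices with constant first rows, and mark the transformed variables by tildes. Their joint law is unchanged, and $(\tilde\phi_1,\tilde\psi_1,\tilde r_{11})=(X,Y,\xi)$. For a unit vector $u$,
$$u'\hat V_1u=\frac1N\sum_{i\ge2}(\tilde\phi_i'G_1u+u'\tilde r_{i1})^2,\qquad u'\hat V_0u=\frac1{NT}\sum_{i,t\ge2}(\tilde\phi_i'A(u)\tilde\psi_t+u'\tilde r_{it})^2.$$
Condition on $(X,Y,\xi)$ with $\|\Delta\|\le1/2$, an event whose probability tends to one.

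By (F1), an average of $m$ i.i.d. nonnegative gaussian quadratic forms has relative error at most $C(\sqrt{x/m}+x/m)$, except with probability $Ce^{-x}$. This shows that $u'\hat V_ju$ concentrates at $u'(G_j'G_j+\Omega)u$ for $j=1,2$. For $\hat V_0$, apply the bound first over $i$ given the $\tilde\psi_t$. Then apply it over $t$ to the terms $|A(u)\tilde\psi_t|^2$ of the conditional mean. Thus $u'\hat V_0u$ concentrates at $u'(B+\Omega)u$. With $\mathcal E=\hat V-V$, we obtain
$$P\big(|u'\mathcal Eu|>C\sqrt{x/n}\,\big|\,X,Y,\xi\big)\le Ce^{-x},\qquad1\le x\le n.$$

The first claim follows from (F2). For the second, put $y=V^{-1}S$, which is fixed by the conditioning. Then
$$\mathcal W-\mathcal W^*=-y'\mathcal Ey+y'\mathcal E\hat V^{-1}\mathcal Ey=O_p(q/\sqrt n)+O_p(q^2/n).\qquad∎$$

**Lemma 6.** *Let $M_1,\dots,M_m$ be $d\times d$ matrices with independent $N(0,1)$ entries, where $m\le d\to\infty$. Put $(B_0)_{kl}=d^{-2}\operatorname{tr}(M_k'M_l)$ and $O_k=d^{-1/2}\sum_l(B_0^{-1/2})_{kl}M_l$. With probability tending to one,*
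$$\|B_0-I\|\le Cd^{-1/2},\qquad\operatorname{tr}(O_k'O_l)=d\,1\{k=l\},\qquad\|O(u)\|\le C_0|u|\ \text{ for all }u.$$

*Proof.* For unit vectors, $x'M(u)y\sim N(0,1)$ and $u'B_0u\sim\chi^2_{d^2}/d^2$. Apply (F1) at a large multiple of $d$, and take a union bound using (F2). This gives the bound on $B_0$ and $\sup_{|u|=1}\|M(u)\|\le C\sqrt d$. The other claims follow from the definition of $O_k$. ∎

## B Proof of Proposition 1

**Example 1.** Assumption 1 holds with $J_*=m/(C_0^2\beta)\asymp q^{3/2}/\mu$, which gives the claimed membership in $\mathcal G$. Apply Lemmas 1, 3 and 5 with $J_*$ in place of $J$. They show that $\hat V$ is consistent, $|S|^2$ is asymptotically $\chi^2_q$, and $\mathcal W=\mathcal W^*+o_p(\sqrt q)$.

Let $S^0=(x,y,z,z^\circ)\sim N(0,I_q)$ collect the normalized sums of $\alpha_i$, $\gamma_t$, $z_i$ and the remaining row effects. Then
$$S=(x,\,y,\,\sqrt{1-\beta}\,z+Q,\,z^\circ),\qquad Q_k=\sqrt{\beta/m}\;x'O_ky.$$
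By (4.1), $F=\sum_k(x'O_ky)^2$ has mean $m^2$ and satisfies $|\nabla F|^2\le4C_0^2F(|x|^2+|y|^2)$. Hence $Var(F)\le Cm^3$, and for any $\beta$,
$$|Q|^2=\beta m\{1+O_p(m^{-1/2})\},\qquad z'Q=O_p(\sqrt{\beta m}).\tag{B.1}$$

Let $L$ be the block identity matrix with $\partial Q/\partial x'$ and $\partial Q/\partial y'$ inserted in positions $(3,1)$ and $(3,2)$. The Jacobian of $S$ is $G'=L\operatorname{diag}(I,I,\sqrt{1-\beta}\,I,I)$. Also $B=\operatorname{diag}(0,0,\beta I,0)=LBL'$. Therefore
$$V=L\operatorname{diag}(I,I,(1-2\beta)I,I)L'.$$
Since $Q$ is bilinear, $L^{-1}S=(x,y,\sqrt{1-\beta}\,z-Q,z^\circ)$. By (B.1),
$$\mathcal W^*=|x|^2+|y|^2+|z^\circ|^2+\frac{|\sqrt{1-\beta}\,z-Q|^2}{1-2\beta}=|S^0|^2+2\beta m+o_p(\sqrt q).$$
As $2\beta m=\mu\sqrt{2q}$, the limit is $N(\mu,1)$.

Here $\Omega=0$. For $\hat V_1+\hat V_2$, the proof of Lemma 5 thus applies with $\hat V_0$ omitted and $G'G$ in place of $V$. The denominator $1-2\beta$ becomes $1-\beta$, and the shift becomes $\beta m$.

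**Example 2.** We first draw the $M_k$ at random as in Lemma 6, with $m=q$, independently of the factors. Given the matrices, $\Sigma=B_0$, and the standardized coefficients are $A_k=d^{-1/2}O_k$. On the event of Lemma 6, Assumption 1 holds with $J_*=d/C_0^2$. This gives the claimed membership in $\mathcal G^\perp$.

Put $\kappa=q/d$. Then $\kappa\asymp q^{-1/4}$ and $2q\kappa^2\sim\mu\sqrt{2q}$. We claim that, under the joint law of the matrices and the factors,
$$\mathcal W^*-|S|^2=2q\kappa^2+o_p(\sqrt q).\tag{B.2}$$

*Step 1: rotation.* Given $(X,Y)$, rotate so that each is a multiple of the first coordinate vector. This preserves $B_0$ and the law of the matrices. Let $g_{rs}\in\mathbb R^q$ collect the $(r,s)$ entries of the rotated matrices, and put $g=g_{11}$. In the unstandardized coordinates, $S$ and $V$ become
$$\frac{|X||Y|}d\,g\qquad\text{and}\qquad\frac{|Y|^2}{d^2}\sum_rg_{r1}^{\otimes2}+\frac{|X|^2}{d^2}\sum_sg_{1s}^{\otimes2}-B_0.$$
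List the vectors $g_{r1},g_{1s}$ with $r,s\ge2$ as $g_1,\dots,g_{2d-2}$. Put $\Xi_j=g_j^{\otimes2}-I$ and $\Lambda=d^{-1}\sum_j\Xi_j$. The matrix $\Lambda$ is independent of $g$. By (F1) and (F2), $\|\Lambda\|$ has $L^r$ norms of order $\sqrt\kappa$.

Both $|X|^2/d$ and $|Y|^2/d$ equal $1+O_p(d^{-1/2})$. The displayed matrix is therefore $I+\Lambda+2gg'/d$ up to an error $O_p(d^{-1/2})$ in operator norm. Such errors change our statistics by $O_p(q/\sqrt d)=o_p(\sqrt q)$. With $\mathcal Q=g'(I+\Lambda)^{-1}g$, the Sherman–Morrison formula gives
$$|S|^2=|g|^2+o_p(\sqrt q),\qquad\mathcal W^*=\frac{\mathcal Q}{1+2\mathcal Q/d}+o_p(\sqrt q).$$

*Step 2: traces.* The eigenvalues of $\Xi_1$ are $|g_1|^2-1$ and, with multiplicity $q-1$, the value $-1$. Hence $E\operatorname{tr}\Xi_1^3\sim q^3$ and $E\operatorname{tr}\Xi_1^4=O(q^4)$. For symmetric $M$, we have $E[\Xi_1M\Xi_1]=M+(\operatorname{tr}M)I$. Hence $E\Xi_1^2=(q+1)I$ and $E\operatorname{tr}(\Xi_1\Xi_2\Xi_1\Xi_2)=O(q^2)$. Since the $\Xi_j$ are independent and centered,
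$$E\operatorname{tr}\Lambda=0,\quad E\operatorname{tr}\Lambda^2=2q\kappa+O(1),\quad E\operatorname{tr}\Lambda^3\sim2q\kappa^2,\quad E\operatorname{tr}\Lambda^4\sim8q\kappa^2.$$
For $r\le4$, we have $|\nabla\operatorname{tr}\Lambda^r|^2\le4r^2d^{-2}\|\Lambda\|^{2r-2}\sum_j|g_j|^2$. By (F3), these traces have variance $O(\kappa)$.

Expanding $\operatorname{tr}(I+\Lambda)^{-1}$ to fourth order leaves a remainder $O_p(q\kappa^{5/2})=o_p(\sqrt q)$. Given $\Lambda$, the variable $\mathcal Q-|g|^2$ has mean $\operatorname{tr}(I+\Lambda)^{-1}-q$ and variance $O_p(q\kappa)$. Thus
$$\mathcal Q=|g|^2+2q\kappa+6q\kappa^2+o_p(\sqrt q).$$

*Step 3: cancellation.* In particular, $\mathcal Q=q(1+2\kappa)+O_p(\sqrt q)$. It follows that
$$2\mathcal Q^2/d=2q\kappa+8q\kappa^2+o_p(\sqrt q),\qquad4\mathcal Q^3/d^2=4q\kappa^2+o_p(\sqrt q).$$
Consequently,
$$\frac{\mathcal Q}{1+2\mathcal Q/d}=\mathcal Q-\frac{2\mathcal Q^2}d+\frac{4\mathcal Q^3}{d^2}+O_p(q\kappa^3)=|g|^2+2q\kappa^2+o_p(\sqrt q).$$
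This proves (B.2).

*Step 4: fixing the matrices.* Choose $\epsilon_q\to0$ such that the remainder in (B.2) exceeds $\epsilon_q\sqrt q$ with probability at most $\epsilon_q^2$. By Markov's inequality, the conditional probability of this event given the matrices is at most $\epsilon_q$, except on a set of probability $\epsilon_q$. Fix a realization outside that set and inside the event of Lemma 6. Then (B.2) holds for this deterministic design. Lemmas 1, 3 and 5, applied with $J_*$, complete the proof. ∎

## C Proofs of Theorem 1 and Corollary 1

**Sufficiency.** Under the stated conditions, Lemmas 4 and 5 give $\mathcal W=|S|^2+o_p(\sqrt q)$. Lemma 3 gives validity.

**Necessity of the condition on $n$.** Suppose that $q^{3/2}/n\ge\epsilon>0$ along a subsequence, with $N=n$ by symmetry. The design $D_{it}=\sqrt N\alpha_i$ with $\alpha_i\sim N(0,I_q)$ lies in $\mathcal G^\perp$. By (A.3) and Hotelling's distribution,
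$$(1-T^{-1})\mathcal W\overset d=N\chi^2_q/\chi^2_{N-q}\ge\chi^2_q\{1+q/N+O_p(N^{-1/2})\}.$$
The last expression is at least $\chi^2_q+\epsilon\sqrt q+o_p(\sqrt q)$. The test therefore over-rejects along the subsequence.

**Necessity of the conditions on $J$.** Now let $q=o(n^{2/3})$. If the relevant condition on $J$ fails, then $q^{3/2}/J$ or $q^{5/2}/J^2$, respectively, is bounded below along a subsequence. On that subsequence $q\to\infty$, and Proposition 1 applies with some $\mu>0$. The rejection probability tends to $1-\Phi(\Phi^{-1}(1-p)-\mu)>p$.

**The corollary.** Both classes contain the i.i.d. normal design, for which $(\mathcal W-q)/\sqrt{2q}\to_dN(0,1)$ by Lemma 5. No critical value has upper tail probability $p$ under both $N(0,1)$ and $N(\mu,1)$. If the relevant ratio diverges, every fixed $\mu$ is eventually admissible, so the worst-case size tends to one. ∎

## D Proof of Theorem 2

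**Part (i).** The upper bound is Lemma 2. Suppose that $q/\sqrt J$ is bounded below along a subsequence. For a small constant $\rho>0$, Example 1 with $\beta=\rho^2/m$ then belongs to $\mathcal G$.

For $s\in\mathbb R^q$ with first three blocks $s_1,s_2,s_3$, define
$$\omega(s)=m^{-1}s_1'O(s_3)s_2,\qquad\Psi(s)=\frac{|s|^2-q}{\sqrt q}+\frac{\omega(s)}{24C_0}.$$
By (4.1), $\|\nabla^2\omega(s)\|\le6C_0|s|/m$. Since $m\ge q/4$ for large $q$, the function $\Psi$ is convex on the ball $|s|\le2\sqrt q$.

With $S^0$ as in Appendix B, we have $E\omega(S^0)^2=1$. By (B.1),
$$|S|^2-|S^0|^2=O_p(1),\qquad\omega(S)=\sqrt{1-\beta}\,\omega(S^0)+|Q|^2/\rho=\omega(S^0)+\rho+o_p(1).$$
The sequence $\Psi(S^0)$ is tight, so it converges in law along a further subsequence. Then $\Psi(S)$ converges to the same law shifted by $\rho/(24C_0)$. The two limiting distribution functions differ at a common continuity point $x_0$. Both $S$ and $S^0$ lie in the ball with probability tending to one. The convex set $\{s:|s|\le2\sqrt q,\ \Psi(s)\le x_0\}$ therefore separates their laws.

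**Part (ii).** Lemmas 1 and 5 give consistency when $q=o(J)$. Suppose instead that $q/J\ge\epsilon>0$ along a subsequence. Increasing $J$ shrinks $\mathcal G$, so we may take $J=q/\epsilon$. For $h=(h_2,\dots,h_q)$ and independent standard normal latent variables, let
$$D_{it1}=\sqrt T\gamma_t,\qquad D_{itk}=\sqrt Nz_{ik}+\sqrt{NT/J}\,(\alpha_{ik}+h_k/\sqrt N)\gamma_t\quad(k\ge2).$$
In $u'\hat\theta$, the interaction has variance $J^{-1}\sum_{k\ge2}u_k^2$, while the total variance is at least $\sum_{k\ge2}u_k^2$. Hence the model lies in $\mathcal G$ for every $h$. Its variance matrix satisfies $\Sigma_{k1}=h_k/\sqrt J$ for $k\ge2$, and $\|\Sigma\|\le C(1+|h|^2/J)$.

Draw $h\sim N(0,I_{q-1})$, so that $\|\Sigma\|=O_p(1)$. A uniformly consistent estimator of $\Sigma$ would yield an estimator $\tilde h$ with $|\tilde h-h|^2=o_p(q)$. The data are a function of $(\gamma_t)$, $(z_{ik})$ and $(\alpha_{ik}+h_k/\sqrt N)$. Given these variables, $h$ is normal with covariance $I/2$. A ball of given radius has the largest normal probability when centered at the mean. Hence
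$$P(|\tilde h-h|^2\le q/4)\le P(\chi^2_{q-1}\le q/2)\to0,$$
which is a contradiction. ∎

## E Proof of Theorem 3

Gaussian factor models satisfy the moment condition with $\bar K=9$, so necessity follows from Theorem 1. We prove sufficiency by Lindeberg's replacement method. Constants may depend on $\bar K$.

**Step 1: replacing $\hat V$ by $V$.** Given $(\gamma_t)_t$, the $R_i$ in (A.3) are i.i.d. and centered, with second moment $G_1'G_1+T^{-1}\sum_tE[r_{1t}^{\otimes2}|\gamma_t]$. Conditioning on $\alpha_i$ and expanding the fourth power gives $ER_{ik}^4\le C$. Thus each entry of $\hat V_1-G_1'G_1-\Omega$ has $L^2$ norm $O(n^{-1/2})$, and symmetrically for $\hat V_2$.

The coordinates of $\bar e_{i\cdot}$, $\bar e_{\cdot t}$ and $\bar e$ have $L^4$ norms $O(n^{-1/2})$. Cells that share no index are independent. Hence each entry of $\hat V_0-B-\Omega$ also has $L^2$ norm $O(n^{-1/2})$. It follows that
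$$\|\hat V-V\|=O_p(q/\sqrt n).\tag{E.1}$$

**Step 2: a smooth test function.** Let $\bar G$ stack $G_1$ and $G_2$. Fix $L>0$ and a smooth $g:\mathbb R\to[0,1]$ with three bounded derivatives. With $\chi_0$ as in Lemma 2, define
$$h(S,\bar G)=g\Big(\frac{S'V^{-1}S-c_q}{\sqrt q}\Big)\,\chi_0\Big(\frac{|S|^2}{Lq}\Big)\,\chi_0(\operatorname{tr}\Delta^8).$$
On the support of $h$, the quantities $\|V^{-1}\|$, $\|\bar G\|$ and $|S|/\sqrt q$ are bounded.

Consider a direction $(\dot S,\dot G)$. On this support, the first two derivatives of $V$ have Frobenius norms at most $C\|\dot G\|_F$ and $2\|\dot G\|_F^2$, and the third vanishes. By Hölder's inequality for Schatten norms, the $j$th derivative of $\operatorname{tr}\Delta^8$ is at most $C\|\dot G\|_F^j$. For $j\le3$, the $j$th derivative of $h$ is therefore bounded by
$$C_{g,L}\,(|\dot S|+\sqrt q\,\|\dot G\|_F)^j.$$

**Step 3: replacement.** Given all $\alpha_i$ and $\gamma_t$, the $r_{it}$ are independent and centered. Replace them one at a time by normal vectors with the same conditional covariances. A third-order Taylor expansion bounds the total change in $Eh$ by $Cq^{3/2}/\sqrt{NT}$. Now $\xi$ is conditionally $N(0,\bar\Omega)$, where $E\|\bar\Omega-\Omega\|_F\le Cq/\sqrt n$. By gaussian interpolation, replacing $\bar\Omega$ by $\Omega$ costs at most $Cq^{3/2}/\sqrt n$.

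Next replace each $\phi_i$ by a sequence of independent standard normals. The pair $(S,\bar G)$ is affine in $\phi_i$, which contributes
$$\dot S_k=N^{-1/2}\phi_i'(a_k+A_kY),\qquad\dot G_k=N^{-1/2}(0,A_k'\phi_i).$$
Given the other variables, this increment has the same mean and covariance under both laws. Under the original law, $E\{\phi_i'(a_k+A_kY)\}^4\le C$ as in Step 1. Jensen's inequality then gives $E|a_k+A_kY|^4\le C$, and likewise $E|A_k'\phi_i|^4\le\bar K$. Under both laws, therefore,
$$E(|\dot S|+\sqrt q\,\|\dot G\|_F)^3\le Cq^3N^{-3/2}.$$
Sum over $i$, and then treat the $\psi_t$ in the same way. The total change in $Eh$ is $O(q^3/\sqrt n)=o(1)$.

**Step 4: conclusion.** The resulting gaussian model may have infinitely many factors. Choose bases whose first $q$ vectors span a space containing the $a_k$, and likewise for the $b_k$. Truncate each $A_k$ to a finite leading block. For fixed $(N,T)$, the truncated $(S,V)$ converge in probability, and the truncated $\Sigma$ converges to $I$. After restandardization, a sufficiently large truncation satisfies Assumption 1 with $J/2$ and preserves Assumption 2.

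Lemmas 1, 3 and 4 thus show that, in the gaussian model, $\mathcal W^*$ is asymptotically $\chi^2_q$ and $\operatorname{tr}\Delta^8=O_p(q^5/J^4)=o_p(1)$. The product of the two cutoffs has mean at least $1-8/L-o(1)$ in that model. Taking $g=1$ transfers this bound to the original array.

Since $L$ is arbitrary, $\|V^{-1}\|=O_p(1)$ for the original array. Taking $g$ to be smoothed indicators gives, for every fixed $x$,
$$P(\mathcal W^*>c_q+x\sqrt q)-P(\chi^2_q>c_q+x\sqrt q)\to0.$$
Finally, (E.1) gives $\mathcal W-\mathcal W^*=O_p(q^2/\sqrt n)=o_p(\sqrt q)$. ∎
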